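# Oversampling in Generative Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative conformal prediction covers a response with calibrated balls around generated samples. Recent work treats these samples as a scarce resource and allocates them across inputs under a budget. We ask whether an optimal allocator would keep drawing if samples were free. For scalar responses it would not, even with a perfect generator. For every continuous density of bounded variation and every coverage level, the expected set size is eventually *strictly increasing* in the number of samples. We compute the first-order term exactly and show that the positive value of a sample in the known uniform case comes entirely from the jumps of the density. For spherical Gaussians, every additional sample shrinks the set if and only if the dimension is at least two. In dimension one, the best count is asymptotic to $2/\{3\alpha^2\log(1/\alpha)\}$ as the miscoverage $\alpha$ tends to zero. Under polynomial tails, in the same limit, two samples match the highest-density region, whereas unlimited sampling loses an explicit factor that grows linearly with the dimension.

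## 1 Introduction

Conformal prediction converts a black-box model into prediction sets with guaranteed coverage (Vovk et al., 2005). When the model is a conditional generator, probabilistic conformal prediction (PCP) draws $k$ samples and returns the union of calibrated balls around them (Wang et al., 2023). Coverage holds for any $k$, so the count can be chosen to make the set small.

Zheng and Zhu (2026) turn this choice into an allocation problem. Their method, CASA, selects a count for each input to minimize expected set size under a coverage constraint and an average sampling budget. For a uniform response on an interval, they show that the calibrated size exceeds its limit by a positive multiple of $1/k$, and they derive a square-root allocation rule from this expansion. In that model, cost is the only reason to stop sampling.

However, a new sample adds a ball while it lowers the calibrated radius, and the two effects cancel to leading order. This leads to our question: *with a perfect generator and free samples, would the optimal allocation spend an unlimited budget?*

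The answer depends on a competition between two smaller effects. Averaging the density over a ball blurs it, which favors many samples and a small radius. On the other hand, a finite count separates likely from unlikely responses more sharply than its Poisson limit does. On the line, the second effect eventually wins unless the density jumps.

We make three contributions. (*i*) For scalar responses, we find the marginal value of a sample for all densities of bounded variation, allowing a misspecified generator, and show that the budget constraint of CASA stops binding at a finite budget. (*ii*) For Gaussians, we prove monotonicity at every count and coverage level in dimension $d\ge2$, and locate the optimal count for $d=1$. (*iii*) For heavy tails, we compute the factor lost by oversampling in every dimension.

**Related work.** Wang et al. (2023) report that PCP sets shrink quickly and then slowly as $k$ grows, and they choose $k$ to balance size against computation. Yang et al. (2026) show that, for Gaussian responses, PCP does not sharpen to the highest-density region. That result concerns the limit, whereas we study whether a finite count beats the limit. Filtering, ranking, and clustering the samples reduce the volume wasted on outliers (Wang et al., 2023; Zheng and Zhu, 2024; Yang et al., 2026). We keep the set construction fixed. The closest result is the interval expansion of Zheng and Zhu (2026, Proposition 9), whose leading term is a special case of Theorem 1. They also remark that the budget can go unspent when the radius already covers the generator's mass. Our results apply to fully supported densities, where no radius does so.

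The limit of many small balls is the classical Boolean model (Hall, 1988), and corrections in powers of $k^{-1/d}$ are familiar from nearest-neighbor risk (Snapp and Venkatesh, 1998). Our proof for $d\ge2$ uses a standard single-crossing argument (Karlin, 1968) and the known log-concavity of noncentral chi-square densities (see Yu, 2011). The property we derive from the latter is a monotone hazard ratio, called relative ageing by Sengupta and Deshpande (1994).

## 2 Setup and Preliminaries

Fix an input. Let the response $Y\in\mathbb R^d$ have density $p$, and let the generator have density $f$. We call the generator *exact* if $f=p$. Write $\mathcal B(y,r)$ for the Euclidean ball, $\omega_d$ for the volume of the unit ball, and

$$q_r(y)=\int_{\mathcal B(y,r)}f .$$

The union of radius-$r$ balls around $k$ independent samples contains $y$ with probability $h_{k,r}(y)=1-\{1-q_r(y)\}^k$. Its coverage and expected size are

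$$c(k,r)=\int p\,h_{k,r},\qquad v(k,r)=\int h_{k,r}.$$

For $\alpha\in(0,1)$, let $r_k$ be the smallest radius with $c(k,r_k)=1-\alpha$. Our object of study is the calibrated size

$$V_k=V_k(\alpha)=v(k,r_k).$$

These formulas make sense for all real $k\ge1$, and we write $V_k'$ for the derivative in $k$.

We assume throughout that $\mathbb P\{f(Y)=0\}<\alpha$, which is automatic for an exact generator. Then a unique $t>0$ solves $\int pe^{-tf}=\alpha$. As $k\to\infty$ (Appendix A.1),

$$k\,\omega_d r_k^d\to t,\qquad V_k\to V_\infty:=\int(1-e^{-tf}).\tag{1}$$

## 3 Theoretical Analysis

All proofs are in Appendix A.

### 3.1 Scalar Responses

Let $d=1$, and let $p$ and $f$ have bounded variation. This class contains all finite mixtures of bounded unimodal densities. Put $\mu=\int fe^{-tf}\big/\int pfe^{-tf}$. At a jump $\zeta$ of $f$, define for $0<|s|<1$

$$a_\zeta(s)=\{1-\mu\,p(\zeta\pm)\}\exp\Big[-t\Big\{\tfrac{1+s}{2}f(\zeta+)+\tfrac{1-s}{2}f(\zeta-)\Big\}\Big],$$

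where $\pm$ is the sign of $s$.

**Theorem 1 (Marginal value of a sample).** *As $k\to\infty$, we have $k^2V_k'\to-A$ and $V_k=V_\infty+A/k+o(1/k)$, where*

$$A=\frac{t^2}{2}\int f^2e^{-tf}(1-\mu p)+\frac{t^2}{4}\sum_\zeta\{f(\zeta-)-f(\zeta+)\}\int_{-1}^1s\,a_\zeta(s)\,ds.\tag{2}$$

*If $f$ is continuous, then $A$ is a negative multiple of $\operatorname{Cov}\{f(Z),p(Z)\}$, where $Z$ has density proportional to $fe^{-tf}$. In particular, if $f=p$ is continuous, then $A<0$ for every $\alpha$. In that case $V_k$ is strictly increasing for all large $k$, and a finite count $k^*$ minimizes it, with $V_{k^*}<V_\infty$.*

Theorem 1 shows that further samples from a continuous generator eventually hurt whenever its density is positively correlated with the true one. Intuitively, the miss probability is $(1-q)^k=\exp(-kq-kq^2/2-\cdots)$. The term $kq^2/2$ directs extra inclusion probability to points where the generator's density is high. It has order $1/k$ and is lost in the limit.

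This changes how samples should be allocated. Suppose the generator is exact and the response density at input $x$ is a translate of $p$ rescaled by $\sigma(x)$, with $\sigma$ bounded away from $0$ and $\infty$. Give each input the smallest radius attaining conditional coverage $1-\alpha$. Let $V_F(B)$ be the expected size with $B$ samples everywhere. Let $V_{\rm sqrt}(B)$ be the size under mean-preserving randomized rounding of the counts $B\sqrt{\sigma(x)}/\mathbb E\sqrt{\sigma(X)}$.

**Corollary 2 (Reversal of the square-root rule).** *As $B\to\infty$,*

$$V_F(B)-V_{\rm sqrt}(B)=\frac AB\operatorname{Var}\{\sqrt{\sigma(X)}\}+o(1/B).$$

*If $p$ is continuous and $\sigma(X)$ is not constant, the square-root rule is therefore worse than the fixed count for all large $B$. For every $B\ge k^*$, the constant count $k^*$ is an optimal allocation.*

### 3.2 Gaussian Responses

Heuristically, blurring a smooth density changes the size by order $r_k^2\asymp k^{-2/d}$. This matches the $1/k$ effect at $d=2$. For Gaussians, the threshold is exact and the positive side requires no asymptotics.

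**Theorem 3 (Monotonicity in dimension at least two).** *Let $d\ge2$, let $f$ be the $N(m,\sigma^2I_d)$ density, and let $p(y)$ be any nonincreasing function of $\|y-m\|$. Then for every $\alpha\in(0,1)$,*

$$V_1>V_2>V_3>\cdots>V_\infty .$$

Together with Theorem 1, this shows that an exact spherical Gaussian generator benefits from every additional sample if and only if $d\ge2$. The dimension enters the proof at a single point: the factor $w^{d/2-1}$ in the chi-square density is log-concave exactly when $d\ge2$. The next result gives the turning point in the remaining case.

**Theorem 4 (Optimal Gaussian count).** *Let $d=1$, and let $f=p$ be the $N(m,\sigma^2)$ density. As $\alpha\to0$, every minimizer $k^*$ of $V_k$ over the positive integers satisfies*

$$k^*\sim\frac{2}{3\alpha^2\log(1/\alpha)},\qquad k^*\,r_{k^*}^2\to\tfrac34\sigma^2 .$$

Thus, at high coverage, samples stop helping when the calibrated radius falls to $\sqrt3/2$ times the standard error $\sigma/\sqrt k$.

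### 3.3 Heavy-Tailed Responses

For Gaussians, the relative loss from oversampling vanishes as $\alpha\to0$. For heavy tails it does not. Let $V^*$ be the smallest volume of a set with probability $1-\alpha$ under $p$.

**Theorem 5 (Cost of oversampling).** *Let $d\ge1$, and let $f=p$ be positive and continuous, with $p(y)\sim b\|y\|^{-d-\nu}$ as $\|y\|\to\infty$ for some $b,\nu>0$. Put $\theta=\nu/(d+\nu)$. Let $\alpha\to0$, with integer $k=k(\alpha)$.*

*(i) If $k\ge2$ and $k\alpha\to0$, then $V_k/V^*\to1$.*

*(ii) If $k\alpha\to\infty$, or $k=\infty$, then*

$$\frac{V_k}{V^*}\to\frac{\Gamma(1+\theta)^{1/\theta}}{\theta}>\max\Big\{1,\ e^{-\gamma}\Big(1+\frac d\nu\Big)\Big\},$$

*where $\gamma$ is Euler's constant.*

Theorem 5 shows that two samples are asymptotically as good as knowing the density, and that this optimality is lost around $k\asymp1/\alpha$. Intuitively, a few samples all land near the center, so their large balls nearly coincide with the optimal region. Many small balls leave holes inside that region and spend volume on outliers beyond it.

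### 3.4 Allocation with an Unlimited Budget

We now return to the population problem of CASA. A *rule* consists of one shared radius and a possibly randomized count $\kappa(X)\ge1$. It is *feasible* if its marginal coverage is at least $1-\alpha$. Let $V_A(B)$ be the infimum of the expected size over feasible rules with $\mathbb E\kappa(X)\le B$.

**Assumption 1 (Finitely many types).** The generator is exact. Up to translation, the conditional density of the response takes finitely many values, called types. Each type is an everywhere positive density and occurs with probability greater than $\alpha$.

**Theorem 6 (Budget saturation).** *Suppose Assumption 1 holds.*

*(i) If $d=1$ and each type is continuous and of bounded variation, then some rule with bounded counts minimizes the expected size among all feasible rules. Hence $V_A(B)$ is constant beyond a finite budget.*

*(ii) If $d\ge2$ and each type is a spherical Gaussian, then every feasible rule is strictly improved by a feasible rule with bounded counts. Hence the problem without a budget has no optimal rule.*

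In case (i), the shadow price of a sample is exactly zero at all sufficiently large budgets. This holds even though the allocator can trade coverage between inputs and can shrink the radius as far as it likes.

## 4 Examples

**The interval model.** For $f=p$ uniform on $[0,1]$, we have $t=\log(1/\alpha)$ and $\mu=1$, so the first term of (2) vanishes. Each endpoint contributes $\frac{t^2}4\int_0^1se^{-t(1-s)/2}ds=t/2-1+\sqrt\alpha$. Therefore $A=\log(1/\alpha)-2+2\sqrt\alpha$, the constant of Zheng and Zhu (2026). Convolving the density with any amount of Gaussian noise makes $A$ negative.

**A misspecified generator.** Let $d=1$, let $f$ be a centered Gaussian density of any variance, and let $p$ be bounded and strictly decreasing in $|y|$. The covariance in Theorem 1 is then positive, so the optimal count is again finite.

**Student distributions.** For the Cauchy density, Theorem 5 gives $V_\infty/V_2\to\pi/2$. For the ten-dimensional Student density with five degrees of freedom, the limit is $3\,\Gamma(4/3)^3\approx2.14$.

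## 5 Conclusion

We showed that the sample count in generative conformal prediction has a statistical optimum apart from its cost. With an exact generator, this optimum is finite for continuous scalar densities of bounded variation, and for polynomial tails at high coverage. It is infinite for spherical Gaussians in higher dimensions.

The analysis has three limitations. First, it uses population calibration, so it omits the noise of a finite calibration set. Second, Theorems 1 and 6 do not bound the count at which samples begin to hurt, and they are consistent with large gains from allocation at small budgets. Third, Theorem 3 requires spherical symmetry. Whether it holds for every Gaussian covariance with Euclidean balls remains open.

## A Proofs and Theoretical Results

Write $q=q_r$, $\dot q=\partial_rq_r$, and $\Lambda=\Lambda_r=-\log(1-q_r)$. The positive constants $C$ and $\delta$ may change from line to line.

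### A.1 The Limit and the Scalar Expansion

**Proof of (1).** Suppose $r\to0$ and $k\omega_dr^d\to\tau<\infty$. By Lebesgue differentiation, $kq\to\tau f$ almost everywhere and in $L^1$. Since $0\le h_{k,r}\le kq$,

$$h_{k,r}\to1-e^{-\tau f}\quad\text{almost everywhere and in }L^1.\tag{3}$$

The limiting coverage $\int p(1-e^{-\tau f})$ is strictly increasing in $\tau$, and $c$ is monotone in $r$. Comparing with $\tau$ on either side of $t$ gives $k\omega_dr_k^d\to t$. Then (3) gives $V_k\to V_\infty$. ∎

**Proof of Theorem 1.** Both densities are bounded. The map $r\mapsto q_r$ is continuously differentiable in $L^1$, with $\dot q(y)=f(y+r)+f(y-r)$, and it is Lipschitz in $L^\infty$. Hence $v$ and $c$ are continuously differentiable for small $r$, with

$$\partial_kv=\int(1-q)^k\Lambda,\qquad\partial_rv=k\int(1-q)^{k-1}\dot q.\tag{4}$$

The derivatives of $c$ carry an extra factor $p$ inside the integrals.

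Set $r=r_k$ and let $k\to\infty$. Then $\dot q\to2f$ in $L^1$, and $(1-q)^{k-1}\to e^{-tf}$ boundedly almost everywhere. Thus $\partial_rc>0$ for large $k$, and $\mu_k:=\partial_rv/\partial_rc\to\mu$. The implicit function theorem gives

$$V_k'=\partial_kv-\mu_k\,\partial_kc.\tag{5}$$

Put $a_k=(1-\mu_kp)(1-q)^{k-1}$, which is uniformly bounded. By the definition of $\mu_k$, we have $\int a_k\dot q=0$. Therefore

$$V_k'=\int a_k\{(1-q)\Lambda-q\}+\int a_k(q-r\dot q).\tag{6}$$

In the first term, $(1-q)\Lambda-q=-q^2/2+O(q^3)$, and $kq$ is uniformly bounded and converges to $tf$ in $L^1$. So $k^2$ times this term tends to $-\frac{t^2}2\int f^2e^{-tf}(1-\mu p)$.

For the second term, integration by parts gives, for almost every $y$,

$$q(y)-r\dot q(y)=\int_{|\zeta-y|\le r}(y-\zeta)\,df(\zeta).$$

By Fubini's theorem, the term equals

$$r^2\int\Big\{\int_{-1}^1s\,a_k(\zeta+rs)\,ds\Big\}\,df(\zeta).$$

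If $f$ and $p$ are both continuous at $\zeta$, then $a_k(\zeta+rs)$ tends to a constant in $s$, so the inner integral tends to zero. If $f$ jumps at $\zeta$, then $a_k(\zeta+rs)\to a_\zeta(s)$. The remaining points form a countable set containing no atom of $df$. Since $df$ has finite total variation and $k^2r^2\to t^2/4$, dominated convergence shows that $k^2$ times the second term tends to minus the jump term of (2).

This proves $k^2V_k'\to-A$, and integrating from $k$ to infinity gives the expansion. For continuous $f$ there are no jumps. Since $\mu=1/\mathbb Ep(Z)$,

$$A=-\frac{t^2\mu}{2}\Big(\int fe^{-tf}\Big)\operatorname{Cov}\{f(Z),p(Z)\}.$$

If also $f=p$, the covariance is $\operatorname{Var}p(Z)$. It is positive because a continuous density cannot be constant on $\{p>0\}$. ∎

**Proof of Corollary 2.** With $k$ samples, input $x$ has size $\sigma(x)V_k$, so the count $k^*$ is optimal at every input. The rounded square-root counts are uniformly of order $B$ and within one of their means. Theorem 1 gives

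$$V_F=V_\infty\mathbb E\sigma+\frac AB\,\mathbb E\sigma+o(1/B),\qquad V_{\rm sqrt}=V_\infty\mathbb E\sigma+\frac AB(\mathbb E\sqrt\sigma)^2+o(1/B).$$

Subtracting proves the claim. ∎

### A.2 Gaussian Responses

In this subsection we take $m=0$ and $\sigma=1$.

**Proof of Theorem 3.** We first show that, for $r'<r$,

$$\Lambda_{r'}(y)/\Lambda_r(y)\ \text{ is strictly decreasing in }\|y\|.\tag{7}$$

Let $\xi=\|y\|^2/2$ and $W=\|\widehat Y-y\|^2/2$, where $\widehat Y\sim f$. The density of $W$ is

$$g_\xi(w)=e^{-\xi-w}w^{d/2-1}\sum_{j\ge0}\frac{(\xi w)^j}{j!\,\Gamma(d/2+j)}=\frac{e^{-\xi-w}w^{d/2-1}}{\Gamma(d/2)}\prod_{j\ge1}\Big(1+\frac{\xi w}{b_j}\Big).$$

The second equality is the product formula for Bessel functions (Watson, 1944, §15.41). Here $2\sqrt{b_j}$ are the positive zeros of $J_{d/2-1}$, and $\sum_j1/b_j<\infty$.

Since $d\ge2$, every factor is log-concave in $w$. Hence the survival function $G_\xi$ of $W$ is log-concave, and $G_\xi(w+u)/G_\xi(w)$ is nonincreasing in $w$ for each $u>0$. Define

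$$\psi(w)=\partial_\xi\log g_\xi(w)=-1+\sum_j\frac{w}{b_j+\xi w}.$$

For $\xi>0$, the derivative $\psi'(w)=\sum_jb_j/(b_j+\xi w)^2$ is positive and strictly decreasing. The hazard $H_\xi=g_\xi/G_\xi$ satisfies

$$-\partial_\xi\log H_\xi(w)=\mathbb E\{\psi(W)-\psi(w)\mid W>w\}=\int_0^\infty\psi'(w+u)\frac{G_\xi(w+u)}{G_\xi(w)}\,du,$$

which is strictly decreasing in $w$. Integrating over $\xi$ shows that $H_{\xi_2}/H_{\xi_1}$ is strictly increasing in $w$ whenever $\xi_2>\xi_1$. The ratio $\int_0^wH_{\xi_2}\big/\int_0^wH_{\xi_1}$ is then strictly increasing as well. Since $\Lambda_r(y)=\int_0^{r^2/2}H_\xi$, this is (7).

Now take $k'>k$, so that $r'=r_{k'}<r=r_k$. Let $h=1-e^{-k\Lambda_r}$ and $\tilde h=1-e^{-k'\Lambda_{r'}}$. Both have coverage $1-\alpha$, so $\int p(\tilde h-h)=0$. By (7), there is therefore a $\rho\in(0,\infty)$ with $\tilde h>h$ on $\{\|y\|<\rho\}$ and $\tilde h<h$ on $\{\|y\|>\rho\}$, and $p$ has mass on both sets. In particular, the value $p_0$ of $p$ at radius $\rho$ is positive. Then

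$$p_0(V_k-V_{k'})=\int(p-p_0)(\tilde h-h)>0,$$

because the integrand is nonnegative everywhere and positive for large $\|y\|$. ∎

**Proof of Theorem 4.** Let $N$ be standard normal, with density $\phi$ and distribution function $\Phi$. Define $z$ by $\mathbb P(|N|>z)=\alpha$. Then $\alpha\sim2\phi(z)/z$ and $z^2\sim2\log(1/\alpha)$. The radius $r_k$ decreases continuously from $r_1=\sqrt2\,z$ to zero. Let $k_1$ solve $r_{k_1}=z/2$, and put

$$k_0=\frac{4}{3\alpha^2z^2}.$$

We show that for each $\epsilon\in(0,1)$ and all sufficiently small $\alpha$:

- (a) $V_k'<0$ on $[k_1,(1-\epsilon)k_0]$;
- (b) $V_k'>0$ on $[(1+\epsilon)k_0,\infty)$;
- (c) $V_k>V_\infty$ on $[1,k_1]$.

By (b), the minimum is below $V_\infty$, so these claims imply $k^*\sim k_0$. To prove them, it suffices to consider an arbitrary sequence $(\alpha,k)$ with $\alpha\to0$ and to pass to subsequences.

By symmetry we work on $y\ge0$. Write $r=r_k$ and $y=z+s/z$ with $s\ge-z^2$, so that $\phi(y)/\phi(z)=e^{-s-s^2/(2z^2)}$. We have $-\partial_y\log q=\mathbb E(N\mid|N-y|\le r)$, and $\mathbb E(N\mid N\ge u)\le u_++1$ for all $u$. Hence

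$$(y-r)_+\le-\partial_y\log q\le\min\{y,\,(y-r)_++1\}.\tag{8}$$

*Step 1: A local limit for $k\ge k_1$.* We may assume $1-r/z\to\beta\in[1/2,1]$. By (8), $q(y)/q(z)\to e^{-\beta s}$ for fixed $s$, and

$$\frac{q(y)}{q(z)}\le e^{-s/2}\quad(s\ge0),\qquad e^{|s|/16}\le\frac{q(y)}{q(z)}\le e^{|s|}\quad(-z^2\le s\le0).\tag{9}$$

The lower bound uses the monotonicity of $q$ and the fact that $-\partial_y\log q\ge z/4$ for $y\ge3z/4$. Also $q(z)\le e^{-z^2/8}$.

The calibration equation gives

$$\int_{-z^2}^\infty e^{-s-s^2/(2z^2)}(1-q)^k\,ds\to1 .$$

If $kq(z)\to0$, this integral would diverge by Fatou's lemma. If $kq(z)\to\infty$, it would vanish by (9) and dominated convergence. So we may assume $kq(z)\to a\in(0,\infty)$. When $\beta=1$, the limit of the integral is $1/a$, which forces $a=1$. Using $r\phi(z)\le q(z)\le e^{-z^2/8}$, we also obtain

$$k\ge\delta e^{z^2/8},\qquad rz\le C/(k\alpha).\tag{10}$$

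Taking $k=k_1$ in the second bound shows that $k_1=o(k_0)$.

*Step 2: The sign of the derivative.* Let $\mathbb E_0$ and $\mathbb E_1$ denote expectations over $y\ge0$ with densities proportional to $q(1-q)^{k-1}$ and $\phi\,q(1-q)^{k-1}$. By (9), both densities, written in the variable $s$, are at most $Ce^{-s/2}$ for $s\ge0$ and decay doubly exponentially for $s\le0$, uniformly along the sequence. In the limit, $kq$ becomes $U=ae^{-\beta s}$. This variable is Gamma$(1)$ under $\mathbb E_0$ and Gamma$(1+1/\beta)$ under $\mathbb E_1$.

Put $\ell=(1-q)\Lambda/q$ and $\eta=\dot q/q$. For the Gaussian, (4) and (5) hold at every $k$. They show that $V_k'$ has the sign of $T_1-T_2$, where

$$T_1=\log\frac{\mathbb E_0\ell}{\mathbb E_1\ell},\qquad T_2=\log\frac{\mathbb E_0\eta}{\mathbb E_1\eta}.$$

Since $\ell=1-q/2+O(q^2)$ uniformly on $(0,1)$, the two Gamma means give

$$T_1\sim\frac1{2\beta k}.\tag{11}$$

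For $T_2$, write $q=2\phi(y)\int_0^re^{-u^2/2}\cosh(uy)\,du$, and let $S\in[0,r]$ have density proportional to this integrand. Then

$$L(y):=\partial_y\log\eta=r\tanh(ry)-\mathbb E\{S\tanh(Sy)\},\qquad0\le L\le\min\{r,r^2y\}.$$

Suppose first that $rz\to0$, so that $\beta=a=1$. For bounded $s$, the variable $S/r$ is asymptotically uniform, and $L\sim\frac23r^2z$. Hence

$$r^{-2}\{\eta(y)/\eta(z)-1\}\to2s/3 .$$

The bounds on $L$ dominate the left side by $(|s|+s^2)e^{|s|/4}$ in absolute value, so we may take expectations. In the limit $s=-\log U$, and the mean logarithms of Gamma$(2)$ and Gamma$(1)$ differ by one. Thus $T_2\sim2r^2/3$. Moreover, $1\sim kq(z)\sim2kr\phi(z)\sim kr\alpha z$, and so

$$T_2/T_1\sim\tfrac43kr^2\sim k_0/k.\tag{12}$$

Suppose instead that $rz$ is bounded away from zero. The log-density of $S$ has derivative at most $y$. So $r-S$ is stochastically larger than an exponential variable of rate $y$ conditioned to lie in $[0,r]$. For $0\le s\le1$, this gives

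$$L\ge\tanh(ry)\,\mathbb E(r-S)\ge\delta/z,$$

and therefore $\eta(z+1/z)\ge(1+\delta/z^2)\eta(z)$. For independent $y,y'$ drawn under $\mathbb E_0$,

$$\mathbb E_0\eta-\mathbb E_1\eta=\frac{\mathbb E_0\big[\{\eta(y)-\eta(y')\}\{\phi(y')-\phi(y)\}\big]}{2\,\mathbb E_0\phi}.$$

The integrand is nonnegative. The event $\{s\ge1,\ s'\le0\}$ has probability bounded away from zero, and $\mathbb E_0\phi\le C\phi(z)$. So the difference is at least $\delta\eta(z)/z^2$. Since $L\le z/2$ and the density of $\mathbb E_1$ is at most $Ce^{-3s/2}$ for $s\ge0$, we also have $\mathbb E_1\eta\le C\eta(z)$. Hence $T_2\ge\delta/z^2$, which eventually exceeds $T_1$ by (10) and (11).

If $k\le(1-\epsilon)k_0$, both cases give $V_k'<0$, proving (a). If $k\ge k_0/2$, then (10) forces the first case. So (12) proves (b), and it also shows that $kr_k^2\to3/4$ whenever $k\sim k_0$.

*Step 3: Small counts.* Any even inclusion probability $h$ with coverage $1-\alpha$ and size $V$ satisfies

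$$\frac z2(V-2z)=\int_{-z^2}^\infty\big(h-\mathbf 1\{s<0\}\big)\Big(1-\frac{\phi(y)}{\phi(z)}\Big)ds,\tag{13}$$

and the integrand is nonnegative. Define

$$F(a,\beta)=\int_{-\infty}^\infty\big(1-e^{-ae^{-\beta s}}-\mathbf 1\{s<0\}\big)(1-e^{-s})\,ds .$$

Since $\partial_aF(a,1)=a^{-1}-a^{-2}$, the function $F(\cdot,1)$ is minimized at $a=1$. The density $\phi$ also satisfies (9). So the argument of Step 1, applied to $h=1-e^{-t\phi}$, gives $t\phi(z)\to1$. By dominated convergence, (13) for $V_\infty$ tends to $F(1,1)<\infty$.

For $k\le k_1$, we have $|z-r|\le z/2$. Using $\Lambda\ge q$, $|\partial_yq|\le\phi(y-r)$, $1-q\ge\Phi(y-r)$, and (8),

$$0\le-\partial_y\log\Lambda\le\frac{|\partial_yq|}{q}+\frac{|\partial_yq|}{1-q}\le|y-r|+2 .$$

Thus, on bounded intervals of $s$, the function $\log(k\Lambda)$ decreases at rate at most $1/2+o(1)$. Assume $k\Lambda(z)\to a\in[0,\infty]$. By Fatou's lemma, the lower limit of (13) for $V_k$ is at least $F(a,1/2)$. This is infinite if $a\in\{0,\infty\}$. Otherwise, comparing integrands gives $F(a,1/2)>F(a,1)\ge F(1,1)$. This proves (c). ∎

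### A.3 Heavy-Tailed Responses

**Proof of Theorem 5.** Define $R$ by $\mathbb P(\|Y\|>R)=\alpha$, and put $p_R=bR^{-d-\nu}$. Then $\alpha\sim(d/\nu)\omega_dR^dp_R$. The superlevel sets of $p$ at low levels lie between centered balls whose radii have ratio tending to one. By the Neyman–Pearson lemma, $V^*\sim\omega_dR^d$ and $V_k\ge V^*$.

(i) Fix $\epsilon>0$ and take $r=(1+2\epsilon)R$. The response is covered if $\|Y\|\le(1+\epsilon)R$ and one of the first two samples has norm at most $\epsilon R$. The miss probability is therefore at most $\{(1+\epsilon)^{-\nu}+o(1)\}\alpha$, so eventually $r_k\le r$. Samples of norm at most $\epsilon R$ have their balls inside $\mathcal B(0,(1+3\epsilon)R)$. The expected number of other samples is $O(k\alpha)=o(1)$. Hence $V_k\le\{(1+3\epsilon)^d+o(1)\}\omega_dR^d$, and $\epsilon$ is arbitrary.

(ii) Fix $\tau>0$ and choose $r$ by $k\omega_dr^d=\tau/p_R$. Then $(r/R)^d\asymp1/(k\alpha)\to0$. At $y=Rw$ with $w\ne0$, we have $kq\to\tau\|w\|^{-d-\nu}$, and $kq\le C\|w\|^{-d-\nu}$ for $\|w\|\ge1$. By dominated convergence,

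$$\frac{v(k,r)}{R^d}\to\int\big(1-e^{-\tau\|w\|^{-d-\nu}}\big)dw=\omega_d\Gamma(\theta)\tau^{1-\theta}.\tag{14}$$

For coverage, note that $p(y)\asymp(1+\|y\|)^{-d-\nu}$. If $r\le2$ or $\|y\|\ge r/2$, then $kq(y)\ge\delta p(y)/p_R$, so $p(1-q)^k\le\min\{p,Cp_R\}$. Otherwise $\mathcal B(y,r)$ contains the unit ball, and these points contribute at most $e^{-\delta k}=o(\alpha)$ to the miss probability. Dominated convergence gives

$$\frac{1-c(k,r)}{\alpha}\to\frac{\nu}{d\,\omega_d}\int\|w\|^{-d-\nu}e^{-\tau\|w\|^{-d-\nu}}dw=\Gamma(1+\theta)\tau^{-\theta},$$

where the integral is the $\tau$-derivative of (14). By monotonicity in $r$, calibration selects $\tau\to\Gamma(1+\theta)^{1/\theta}$. Substituting into (14) gives the stated limit. For $k=\infty$, the same calculation applies to $h=1-e^{-\tau p/p_R}$.

Finally, strict convexity of $\log\Gamma$ gives $\log\Gamma(1+\theta)>-\gamma\theta$. The function $\log\Gamma(1+\theta)-\theta\log\theta$ vanishes at $0$ and $1$. Its second derivative is $\sum_{j\ge1}(j+\theta)^{-2}-1/\theta<0$, so it is positive in between. These are the two lower bounds. ∎

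### A.4 Allocation

**Proof of Theorem 6.** Within a type, coverage and size are the means of $c(\kappa,r)$ and $v(\kappa,r)$. By Carathéodory's theorem, any rule of finite size has the same coverage and size as a rule that mixes at most three counts per type. We consider only such rules.

(i) Take a sequence of feasible rules whose sizes tend to the infimum $V_{\inf}$. The radii are bounded, because each set contains a ball. Pass to a subsequence along which the radius and the mixing weights converge. Discard the counts whose weights tend to zero. This preserves the limiting coverage and does not increase the limiting size. Each remaining count has bounded $v(k,r)$.

Suppose the limiting radius is positive. Since the densities are positive, $v(k,r)\to\infty$ as $k\to\infty$, so the remaining counts are bounded. They are constant along a further subsequence, and the limit is the required optimal rule.

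It remains to exclude $r\to0$. In that case, along a subsequence, each remaining count has $2kr\to\tau$, and $\tau<\infty$ by Fatou's lemma. By (3), the limiting coverage and size of a type with density $p$ are a mixture of points on the curve

$$\tau\mapsto\Big(\int p(1-e^{-\tau p}),\ \int(1-e^{-\tau p})\Big).$$

Write $I_j=\int p^je^{-\tau p}$. The slope of this curve is $I_1/I_2$, whose $\tau$-derivative $(I_1I_3-I_2^2)/I_2^2$ is nonnegative by Cauchy–Schwarz. So size is convex in coverage along the curve.

Let type $i$ have probability $\pi_i$ and limiting coverage $1-\alpha_i$, so that $\sum_i\pi_i\alpha_i\le\alpha$. We have $\alpha_i>0$ because each $\tau$ is finite, and $\alpha_i<1$ because $\pi_i>\alpha$. By Jensen's inequality,

$$V_{\inf}\ge\sum_i\pi_iV_\infty^{(i)}(\alpha_i),\tag{15}$$

where the superscript indicates the type.

We now construct a rule that violates (15). For a small common radius $r$, let $k_i$ be the real count at which type $i$ has coverage $1-\alpha_i$. By (1), $k_i\asymp1/r$. By Theorem 1, the corresponding size is at most $V_\infty^{(i)}(\alpha_i)-\delta r$.

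Replace $k_i$ by a random $K_i\in\{\lfloor k_i\rfloor,\lfloor k_i\rfloor+1\}$ with the same mean coverage. The second derivatives of $c$ and $v$ in $k$ are $O(\int\Lambda^2)=O(r^2)$. By (4), their first derivatives at $k_i$ are of exact order $r$. A Taylor expansion of $c$ gives $\mathbb E(K_i-k_i)=O(r)$, and a Taylor expansion of $v$ then shows that the size changes by $O(r^2)$. For small $r$, this feasible rule has size strictly below the right side of (15), a contradiction.

(ii) Consider any count $k$ that the given rule uses for some type, and let $1-\alpha'\in(0,1)$ be its coverage. By Theorem 3, its size is $V_k(\alpha')>V_\infty(\alpha')$. Choose a new common radius $r'$, and replace each such count by the smallest integer attaining at least the same coverage at $r'$. As $r'\to0$, the argument for (1) shows that each new size tends to the corresponding $V_\infty(\alpha')$. There are finitely many counts, so for small $r'$ the new rule is feasible, has bounded counts, and has strictly smaller expected size. ∎
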